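\documentclass[11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{fact}[lemma]{Fact}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dv}{\mathbf{d}}
\newcommand{\eps}{\epsilon}
\newcommand{\sP}{\mathsf{P}}
\newcommand{\sM}{\mathsf{M}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\inner}[1]{\langle #1\rangle}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\sgn}{sgn}

\title{Optimal Thresholds for Graph Convolutions in Multi-layer Networks}
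\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Graph convolutions allow a network to classify nodes whose features, taken one at a time, are nearly useless. We determine how far this effect goes for an XOR Gaussian mixture coupled with a stochastic block model, where Baranwal, Fountoulakis and Jagannath gave sufficient conditions for one and two convolutions. Let $n$ be the number of nodes, $\kappa$ the distance between the means in units of the noise, and $\lambda$ the signal-to-noise ratio of the graph. First, we show that for every number $k$ of convolutions, a two-layer network with a centered output classifies all nodes once $\kappa^4\ge (C/\lambda)^k\log n$ and $n\kappa^4\to\infty$, where $\kappa\le1$. This holds down to the exact recovery threshold of the block model, at logarithmic degree. Second, we prove converses. No classifier succeeds unless $n\kappa^4\to\infty$, and for fixed $k$ and fixed relative gap between the edge probabilities, no network of any depth or width improves the order of the threshold, outside a logarithmic window of densities. Finally, when $k$-hop neighbourhoods have $n^{o(1)}$ nodes, we find the threshold for the best network exactly. For $\lambda\gg\log n$ it is $\kappa=(32\log n/\lambda^k)^{1/4}$.
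\end{abstract}

\section{Introduction}
In node classification, each data point comes with its own features and with links to other data points. A graph convolution \cite{KW} uses the links by averaging over neighbours. When links are correlated with classes, averaging removes noise faster than it removes signal, and a network can succeed on data where a multi-layer perceptron fails.

Baranwal, Fountoulakis and Jagannath \cite{BFJ22} quantified this for a model that is not linearly separable. The features form an XOR mixture with variance $\sigma^2$ and distance $\gamma$ between the means, and the graph is a two-block model with edge probabilities $p,q$ and expected degree $\Delta$. Their main theorem gives perfect classification with one convolution if $p,q=\Omega(\log^2n/n)$ and $\gamma=\Omega(\sigma\sqrt{\log n}/\Delta^{1/4})$. With two convolutions it asks for $p,q=\Omega(\log n/\sqrt n)$ and $\gamma=\Omega(\sigma\sqrt{\log n}/n^{1/4})$. The proof treats $|p-q|/(p+q)$ as a constant, and it allows $\sqrt{\log n}$ to be replaced by $\omega(\log^{1/4}n)$. The authors leave open the converse problem of bounding the improvement that convolutions can give in any multi-layer network. We strengthen their theorem and prove such converses.

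\paragraph{Related work.}
Most later results concern the contextual stochastic block model (CSBM) \cite{DSMM} with one Gaussian per class, for which linear separability after one convolution was studied in \cite{BFJ21}. Wu et al.\ \cite{Wu} describe the competition between denoising and oversmoothing under repeated convolutions. The closest positive results remove the top eigenvector from the convolution. Write $\Gamma=|p-q|/(p+q)$ and $\lambda=\Gamma^2\Delta$, and let $\rho$ be the signal-to-noise ratio of a feature. Wang, Baranwal and Fountoulakis \cite{WBF} prove linear separability after $k=O(\log n)$ corrected, unnormalized convolutions if
\[
\Delta\gtrsim\log^3n,\qquad \lambda\gtrsim k^2\log n,\qquad \rho^2\gtrsim\max\{(C/\lambda)^k\log n,\ (\log n)/n\}.
\]
Chen, Li, Qin and Hou \cite{CLQH} treat the degree-normalized version. They need $\Delta\gtrsim\log^Bn$ with $B>4$, and have $(C\log n/\lambda)^k$ in place of $(C/\lambda)^k$.

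Without features, the partition can be recovered up to a swap of the classes above a sharp threshold \cite{ABH,MNS}. This threshold is attained by spectral methods \cite{AFWZ,DLS} and by projected power iterations \cite{WZS}. Wang and Wang \cite{WW} find the corresponding threshold for the CSBM with partly revealed labels. Our positive result uses the leave-one-out method of \cite{AFWZ,DLS}. The entrywise approximation of the second eigenvector that we obtain along the way is due, at logarithmic degree, to Deng, Ling and Strohmer \cite{DLS}. We also need to control every finite power of the convolution.

Local classifiers have been studied through broadcast processes on trees \cite{EKPS,KMS,MX}. At bounded degree, \cite{BFJ23} derives a message-passing architecture from this point of view, and Baranwal \cite{B26} shows that $\lambda$ governs the value of depth for it. These works concern the error at a typical node. Perfect classification depends on errors of probability about $1/n$ and on their correlations.

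\paragraph{Our contributions.}
\begin{enumerate}
\item We analyze the networks of \cite{BFJ22} with any number of convolutions, assuming only that the graph is above the exact recovery threshold. With a centered output and enough convolutions, $\gamma\gg\sigma n^{-1/4}$ suffices at every such density. Relative to \cite{WBF,CLQH}, we lower the degree to order $\log n$, drop the factor $k^2$ and the bound on $k$, and replace the floor $(\log n)/n$ by $\omega(1/n)$. We also remove the factor $\log^kn$ from \cite{CLQH}.
\item We show that $\gamma\gg\sigma n^{-1/4}$ is necessary for every classifier. For fixed $k$ and $\Delta^k=O(n)$, we show that $\gamma\gtrsim\sigma(\log n/\Delta^k)^{1/4}$ is necessary for every network with $k$ convolutions. The second bound matches the positive result when $\Gamma=\Omega(1)$.
\item When $\Delta^k=n^{o(1)}$, we determine the threshold for networks with $k$ convolutions exactly, including its constant and its dependence on $\Gamma$.
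\end{enumerate}

Section~\ref{prelims} defines the model and the networks, and Section~\ref{results} states and discusses the results. Complete proofs are in Appendix~\ref{proofs}.

\section{Preliminaries}\label{prelims}
\subsection{Description of the data model}
We use the XOR-CSBM of \cite{BFJ22}. The labels $s_1,\dots,s_n\in\{\pm1\}$ are independent and uniform. Let $\mu,\nu\in\R^d$ be nonzero orthogonal vectors of equal length. Given the labels, the rows $X_i$ of the feature matrix $X$ are independent with law $\sP_{s_i}$, where
\[
\sP_-=\tfrac12\mathcal N(\mu,\sigma^2I)+\tfrac12\mathcal N(-\mu,\sigma^2I),\qquad
\sP_+=\tfrac12\mathcal N(\nu,\sigma^2I)+\tfrac12\mathcal N(-\nu,\sigma^2I).
\]
Independently, distinct nodes are joined with probability $p$ if their labels agree and $q$ otherwise. The adjacency matrix $A=(a_{ij})$ has $a_{ii}=1$. We write $N_i=\{j:a_{ij}=1\}$, $\dv=A\one$, $D=\mathrm{diag}(\dv)$, $P=D^{-1}A$ and $\pi=\dv/\one^\top\dv$. All parameters may depend on $n$. Put
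\[
\gamma=\|\mu-\nu\|,\quad \kappa=\frac\gamma\sigma,\quad \Delta=\frac{n(p+q)}2,\quad g=\frac{p-q}{p+q},\quad \Gamma=|g|,\quad \xi=\sgn g,\quad \lambda=\Gamma^2\Delta.
\]
Our positive result makes one assumption on the graph.

\begin{assumption}\label{graph}
For a constant $\eps>0$, we have $\frac n2(\sqrt p-\sqrt q)^2\ge(1+\eps)\log n$.
\end{assumption}

For $p=a\log n/n$ and $q=b\log n/n$ this is the exact recovery condition $|\sqrt a-\sqrt b|>\sqrt2$ of \cite{ABH,MNS}. The left side equals $\Delta(1-\sqrt{1-\Gamma^2})$, which lies in $[\lambda/2,\lambda]$. So the assumption implies $n\ge\Delta\ge\lambda\ge(1+\eps)\log n$.

\subsection{Network architecture}\label{arch}
As in \cite{BFJ22}, a network with $L$ layers starts from $H^{(0)}=X$ and computes
\[
f^{(l)}=P^{k_l}H^{(l-1)}W^{(l)}+b^{(l)},\qquad H^{(l)}=\mathrm{ReLU}(f^{(l)}),\qquad l\in[L].
\]
It has $k=\sum_lk_l$ convolutions and output $f=f^{(L)}\in\R^n$. It \emph{classifies perfectly} if $s_if_i>0$ for all $i$, and its cross-entropy loss is $\ell=\frac1n\sum_i\log(1+e^{-s_if_i})$.

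We use the following weights from \cite{BFJ22}, with a sign that accounts for $p<q$. Let $\hat\mu,\hat\nu$ be the unit vectors along $\mu,\nu$, and let $R>0$. Take $k_1=0$, $W^{(1)}=R(\hat\mu,-\hat\mu,\hat\nu,-\hat\nu)$ and $\mathbf w=\xi^k(-1,-1,1,1)^\top$. The two-layer network has $W^{(2)}=\mathbf w$. The three-layer network has $W^{(2)}=(\mathbf w,-\mathbf w)$ and $W^{(3)}=(1,-1)^\top$. Only the last layer has a bias $b$. Since $[t]_++[-t]_+=|t|$ and $[t]_+-[-t]_+=t$, both networks output
\begin{equation}\label{output}
f=R\xi^kP^kh(X)+b\one,\qquad h(x)=|\inner{x,\hat\nu}|-|\inner{x,\hat\mu}|,
\end{equation}
where $h$ acts on rows. The network is \emph{plain} if $b=0$, and \emph{centered} if $b=-R\xi^k\pi^\top h(X)$. Centering uses no labels. It amounts to replacing $P$ by $P-\one\pi^\top$, in the spirit of \cite{ZA,WBF}. We have $\E[h(X_i)\mid s]=\sigma\rho s_i$, where, for a standard Gaussian $Z$ with distribution function $\Phi$,
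\[
\rho=\E|Z+\kappa/\sqrt2|-\E|Z|=\int_0^{\kappa/\sqrt2}(2\Phi(t)-1)\,dt\asymp\min\{\kappa^2,\kappa\}.
\]

Our negative results cover a larger class. The \emph{depth-$k$ view} of node $i$ is the graph, rooted at $i$, formed by the nodes within distance $k$ of $i$ and the non-loop edges that have an endpoint within distance $k-1$. Its nodes carry their features. A classifier is \emph{$k$-local} if it predicts each $s_i$ by the same measurable function of the isomorphism class of this view. Any network with $k$ convolutions is $k$-local, provided its weights and biases are chosen independently of the sample. They may depend on all the model parameters. The plain network is $k$-local, while the centered network uses one global average.

\section{Results}\label{results}
\subsection{Setting up the baseline}
We begin with the limits against which a network should be measured.

\begin{theorem}\label{thm:lower}
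Let $(A,X)$ be drawn from the XOR-CSBM with $\kappa\le1$.
\begin{enumerate}
\item Every classifier based on $(A,X)$ misclassifies some node with probability at least $\frac14e^{-n\kappa^4}$.
\item Fix $k\ge1$ and $K\ge2$. Suppose that $\Delta\ge\log n$, $\Delta^k\le Kn$ and $p,q\le1-1/K$. There is $c=c(k,K)>0$ such that if $\kappa^4\le c\log n/\Delta^k$, then every $k$-local classifier misclassifies some node with probability at least $\frac12-o(1)$.
\end{enumerate}
\end{theorem}

Part one has a simple cause. The graph may reveal the partition, but only the features say which side is which, and each feature carries information of order $\kappa^4$. Part two says that $n$ nodes, each seeing about $\Delta^k$ features, pay a further factor $\log n$ to be right simultaneously. It applies even when each view contains a constant fraction of the nodes.

\subsection{Improvement through graph convolutions}
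Let $\Gamma_*=(1-\lambda^{-1/5})\Gamma$. Under Assumption~\ref{graph}, $\Gamma_*^k\sim\Gamma^k$ for bounded $k$.

\begin{theorem}\label{thm:upper}
Let $(A,X)$ be drawn from the XOR-CSBM under Assumption~\ref{graph}. There are $C,c>0$, depending only on $\eps$, with the following property. Let $k=k(n)\ge1$ satisfy
\begin{equation}\label{snr}
\rho^2\ge(C/\lambda)^k\log n.
\end{equation}
Then, with probability at least $1-O(n^{-\eps/2}+e^{-\Gamma\sqrt n/2}+e^{-cN})$, the network \eqref{output} classifies perfectly and has loss $\ell\le\exp(-cR\sigma\rho\,\Gamma_*^k)$. Here
\begin{itemize}
\item $N=n\min\{\rho,1\}^2\,\Gamma_*^{2k}$ for the plain network;
\item $N=n\rho^2$ for the centered network.
\end{itemize}
\end{theorem}

Since $n\Gamma^2\ge\lambda\ge\log n$, the probability tends to one whenever $N\to\infty$. Under the hypotheses of \cite[Theorem 2]{BFJ22} with $\Gamma=\Omega(1)$, any $\eps$ is allowed and $N=\Omega(\log^2n)$. So we recover its failure probability $O(n^{-c'})$ for every $c'$. Combining Theorems~\ref{thm:lower} and~\ref{thm:upper} gives the following.

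\begin{corollary}\label{cor:order}
Suppose that Assumption~\ref{graph} holds. Say that a classifier succeeds if it classifies perfectly with probability $1-o(1)$.
\begin{enumerate}
\item Some classifier succeeds if and only if $\gamma\gg\sigma n^{-1/4}$. In that case the centered network succeeds for every $k$ with $(\lambda/C)^k\ge n\log n$.
\item Let $k$ be fixed, $\Gamma=\Omega(1)$ and $p,q\le1-\Omega(1)$. The threshold in $\gamma$ for the success of $k$-local classifiers has order $\sigma(\log n/\Delta^k)^{1/4}$ if $\Delta^k=O(n)$, and order $\sigma n^{-1/4}$ if $\Delta^k=\Omega(n\log n)$. The plain network attains both orders.
\end{enumerate}
\end{corollary}

For example, let $p,q\asymp\log^2n/n$ and $\Gamma=\Omega(1)$. The argument of \cite{BFJ22} needs $\kappa\gg\log^{-1/4}n$, and the exact recovery theorems of \cite{WBF,CLQH} do not apply. The centered network needs only $\kappa\gg n^{-1/4}$, which is optimal.

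The proof also covers the model and the operator of \cite{CLQH}.

\begin{corollary}\label{cor:linear}
Let the features be $X_i\sim\mathcal N(s_i\mu,\sigma^2I)$ instead, and put $\rho=\|\mu\|/\sigma$. The labels may be independent or exactly balanced, and the self-loops may be omitted. Let $\hat A=D^{1/2}(P-\one\pi^\top)D^{-1/2}$. If Assumption~\ref{graph} and \eqref{snr} hold and $n\rho^2\to\infty$, then $\sgn(\xi^k\hat A^kX\mu)=s$ with probability $1-o(1)$.
\end{corollary}

\subsection{The exact threshold}
The results above leave a constant factor per convolution undetermined. On sparser graphs we can remove it. Define
\[
\tau=\frac{\kappa^4\lambda^{k-1}}{16},\qquad
\cE_k=\Delta\;\E\Big[1-\sqrt{1-\Gamma^2\tanh^2(\tau+\sqrt\tau Z)}\Big].
\]

\begin{theorem}\label{thm:sharp}
Let $(A,X)$ be drawn from the XOR-CSBM with $\kappa\to0$, $\lambda\to\infty$ and $\Delta\ge\log n$. Let $k=k(n)\ge1$ satisfy $\Delta^k=n^{o(1)}$, and fix $\eps\in(0,1)$.
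\begin{enumerate}
\item If $\cE_k\le(1-\eps)\log n$, then every $k$-local classifier misclassifies some node with probability $1-o(1)$.
\item If $\cE_k\ge(1+\eps)\log n$, then some network with $k$ convolutions, with weights and biases independent of the sample, classifies perfectly with probability $1-o(1)$.
\end{enumerate}
If $\lambda/\log n\to\infty$, these conclusions hold for $\gamma\le(1-\eps)\gamma_k$ and $\gamma\ge(1+\eps)\gamma_k$ respectively, where
\[
\gamma_k=\sigma\Big(\frac{32\log n}{\lambda^k}\Big)^{1/4}.
\]
\end{theorem}

In the last regime, each convolution therefore lowers the threshold by exactly a factor $\lambda^{1/4}$. In general $\cE_k\le\frac n2(\sqrt p-\sqrt q)^2$, with equality in the limit $\tau\to\infty$. Part one thus shows that $1+\eps$ cannot be replaced by $1-\eps$ in Assumption~\ref{graph}. Part two is an existence statement, and the network we construct is very wide.

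\subsection{Placement of graph convolutions}
It was observed in \cite{BFJ22} that one or two convolutions can be distributed freely between the second and third layers. By \eqref{output}, the same holds in Theorem~\ref{thm:upper} for every $k$. Our negative results allow all placements, including the first layer. So in the setting of Corollary~\ref{cor:order}(2), no placement, depth or width improves by more than a constant factor on four hidden units followed by $k$ convolutions.

\subsection{Proof sketch}
For Theorem~\ref{thm:lower}, we reveal the graph and the partition, so that only a global sign is unknown. Part one is then a two-point test. For part two, we choose a node at random and draw the features in its view as if the sign were reversed. A second moment computation, as in combinatorial testing \cite{ABDL}, shows that this change is undetectable. When views are large, we hide it by a small opposite change outside the view.

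For Theorem~\ref{thm:upper}, the matrix $P$ has eigenvalues $1$ and about $g$, and all others are $O(\Delta^{-1/2})$. This controls the feature noise. The difficulty is to control $P^ks$ at every node. The papers \cite{WBF,CLQH} expand the power and count walks. We instead prove one leave-one-out estimate for the resolvent of $P$ on the circle $|z|=\Gamma/2$. Cauchy's formula then handles all $k$ at once.

For Theorem~\ref{thm:sharp}, we compare views with a Poisson tree. There the best error probability is about $e^{-\cE_k}$, and a second moment argument gives part one. For part two, we show that a clipped form of belief propagation is correct at every node. A network can approximate it because continuous features act as node identifiers, an idea from work on expressivity \cite{Lou,ACGL}.

\section{Conclusion and future work}
We have found the order of the smallest distance between the means that permits perfect classification in the XOR-CSBM under Assumption~\ref{graph}, and the exact threshold for $k$ convolutions when $\Delta^k=n^{o(1)}$.

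Some questions remain. For fixed $k$, $\Gamma=\Omega(1)$ and $n\ll\Delta^k\ll n\log n$, our bounds on $\gamma$ differ by a factor of up to $\log^{1/4}n$. When $\Delta^k$ is a power of $n$, we do not determine the exact constant or the optimal dependence on a vanishing $\Gamma$. We also do not know the smallest width that attains Theorem~\ref{thm:sharp}. All our results concern what networks can express, and we have not studied training, in theory or by experiment.

\appendix
\section{Proofs}\label{proofs}
\subsection{Assumptions and notation}
Throughout, $n$ is large. The constants $C,c>0$ may change from line to line. They depend only on $\eps$, or on $k$ and $K$ in Section~\ref{sec:local}. We write $\|\cdot\|$ for the Euclidean and operator norms, and set
\[
\bar s=\frac1n\sum_is_i,\qquad \bar A=\frac\Delta n(\one\one^\top+gss^\top),\qquad E=A-\bar A.
\]
The entries of $\bar A$ are $p$ and $q$, both at most $2\Delta/n$. Given $s$, the entries of $E$ above the diagonal are independent and centered. Its diagonal is deterministic and bounded by one.

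Let $B_i$ be the set of nodes within distance $k$ of $i$, and let $V=(10\Delta)^k$. Let $\cD$ be the event that all degrees are at most $10\Delta$. On $\cD$ we have $|B_i|\le V$. Since $\dv_i-1\sim\mathrm{Bin}(n-1,\Delta/n)$, the Chernoff bound gives $\Pr[\cD^c]\le ne^{-10\Delta}\le n^{-9}$ when $\Delta\ge\log n$.

Besides the inequalities of Chernoff, Hoeffding and Bernstein, we use two published bounds.
\begin{itemize}
\item \cite[Theorem 5.2]{LR}: Let a random graph on $n$ nodes have independent edges of probabilities at most $d_0/n$, where $d_0\ge\log n$. For each $r>0$, its adjacency matrix is within $C(r)\sqrt{d_0}$ of its mean in operator norm, with probability at least $1-n^{-r}$.
\item \cite[Theorem 5.5]{conc}: An $a$-Lipschitz function $F$ of a standard Gaussian vector satisfies $\E e^{t(F-\E F)}\le e^{a^2t^2/2}$ for all real $t$.
\end{itemize}

\subsection{Elementary results}
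\begin{fact}\label{cosh}
Let $u\in[0,1]$, $T>0$ and $t=\min\{\artanh u,T\}$. Then $t\le uT/\tanh T$, and
\[
1-\cosh t+u\sinh t\ge(1-1/\cosh T)\big(1-\sqrt{1-u^2}\big).
\]
\end{fact}
\begin{proof}
The first claim follows from convexity of $\artanh$ on $[0,1)$. If $t=\artanh u$, the left side of the second equals $1-\sqrt{1-u^2}$. Otherwise $u\ge\tanh T$, and it is at least $1-1/\cosh T$.
\end{proof}

\begin{lemma}[Information in one feature]\label{feature}
Let $\Lambda=d\sP_-/d\sP_+$, $\chi^2=\int(\Lambda-1)^2d\sP_+$ and $m_0=\E[s_1\mid X_1]$. If $\kappa\le1$, then $\chi^2\le\kappa^4/2$. As $\kappa\to0$, we have $\E m_0^2\sim\kappa^4/16$ and $\E m_0^4=O(\kappa^8)$.
\end{lemma}
\begin{proof}
Put $\alpha=\kappa/\sqrt2$, $x=\inner{X_1,\hat\mu}/\sigma$ and $y=\inner{X_1,\hat\nu}/\sigma$. Relative to $\mathcal N(0,\sigma^2I)$, the laws $\sP_-$ and $\sP_+$ have densities $\phi_-=e^{-\alpha^2/2}\cosh\alpha x$ and $\phi_+=e^{-\alpha^2/2}\cosh\alpha y$. Under that Gaussian they are independent, with mean $1$ and second moment $\cosh(\alpha^2)$. As $\phi_+\ge e^{-\alpha^2/2}$, we get $\chi^2\le2e^{\alpha^2/2}(\cosh(\alpha^2)-1)\le\kappa^4/2$.

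Next, $m_0=\tanh(\frac12\log(\phi_+/\phi_-))$. So $|m_0|\le\alpha^2(x^2+y^2)/4$, and $m_0/\alpha^2\to(y^2-x^2)/4$ pointwise. This gives the fourth moment bound, and $\E m_0^2\sim\alpha^4/4$ by dominated convergence.
\end{proof}

Under Assumption~\ref{graph}, set $\delta=\lambda^{-1/4}$. Then $\delta\to0$, $\Delta^{-1/2}=\delta^2\Gamma$ and $n\delta^2\Gamma^2\ge\Gamma\sqrt n$. By Hoeffding's inequality,
\begin{equation}\label{balance}
|\bar s|\le\delta\Gamma
\end{equation}
holds with probability at least $1-2e^{-\Gamma\sqrt n/2}$.

\begin{proposition}[Concentration of the graph]\label{good}
Suppose that Assumption~\ref{graph} holds, and condition on labels satisfying \eqref{balance}. With probability $1-O(n^{-\eps/2})$, the following event $\cG$ holds:
\[
\|E\|\le C\sqrt\Delta,\qquad \|E\one\|_\infty+\|Es\|_\infty\le C\Gamma\Delta,
\]
\[
\xi s_i(As)_i\ge c\Gamma\Delta,\qquad |\dv_i-\Delta|\le C\Gamma\Delta,\qquad \dv_i\ge c\Delta\qquad\text{for all }i.
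\]
\end{proposition}
\begin{proof}
The first bound follows from \cite[Theorem 5.2]{LR}. The second follows from Bernstein's inequality, because $\sqrt{\Delta\log n}\le\Gamma\Delta$. It implies the fourth, since $\bar A\one=\Delta(\one+g\bar ss)$.

For the third, up to an error of one, $\xi s_i(As)_i$ equals $U-U'$. Here $U\sim\mathrm{Bin}(n_1,\max\{p,q\})$ and $U'\sim\mathrm{Bin}(n_2,\min\{p,q\})$ are independent, and $n_1,n_2=\frac n2(1+O(\delta\Gamma))$. Take $t$ from Fact~\ref{cosh} with $u=\Gamma$ and a large constant $T$, so that $t=O(\Gamma)$. Then
\[
\log\E e^{-t(U-U')}\le-\Delta(1-\cosh t+\Gamma\sinh t)+O(\delta\lambda)
\le-\Big(1-\frac1{\cosh T}-o(1)\Big)\Delta\big(1-\sqrt{1-\Gamma^2}\big).
\]
Recall that $\Delta(1-\sqrt{1-\Gamma^2})\ge\max\{\lambda/2,(1+\eps)\log n\}$, while $t\Gamma\Delta=O(\lambda)$. Choosing $T$ large and then $c$ small, Markov's inequality gives $\Pr[U-U'\le c\Gamma\Delta+1]\le n^{-1-\eps/2}$. Now take a union bound.

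The last bound follows from the fourth if $C\Gamma\le1/2$. Otherwise it follows from the third, as $\dv_i\ge|(As)_i|$.
\end{proof}

\subsection{Proof of Theorem 1 part one}
Put $\tilde s=s_1s$. The law of the graph is unchanged when all labels are reversed, so $s_1$ is independent of $(A,\tilde s)$. The reflection that exchanges $\mu$ and $\nu$ exchanges $\sP_-$ and $\sP_+$. Let $Y_j=X_j$ if $\tilde s_j=1$, and let $Y_j$ be the reflection of $X_j$ otherwise. Given $(A,\tilde s,s_1)$, the $Y_j$ are independent with law $\sP_{s_1}$. A prediction $\hat s_i$ is correct exactly when $T_i=\tilde s_i\hat s_i$ equals $s_1$.

Given $(A,\tilde s)$, the variable $T_1$ is therefore a test between $\sP_+^{\otimes n}$ and $\sP_-^{\otimes n}$. By Cauchy--Schwarz, its error probability is at least
\[
\frac12\int\min\{d\sP_+^{\otimes n},d\sP_-^{\otimes n}\}\ge\frac14\Big(\int\sqrt\Lambda\,d\sP_+\Big)^{2n}.
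\]
H\"older's inequality gives $1=(\int\Lambda\,d\sP_+)^3\le(\int\sqrt\Lambda\,d\sP_+)^2(1+\chi^2)$. Lemma~\ref{feature} completes the proof.\qed

\subsection{Proof of Theorem 1 part two}\label{sec:local}
We keep this notation, and use subscripts $\pm$ for conditioning on $s_1=\pm1$. For a $k$-local classifier, $T_i$ is a function of $A$, $\tilde s$ and $(Y_j)_{j\in B_i}$.

\begin{lemma}\label{plant}
Condition on $(A,\tilde s)$. For $i\le m$, let $L_i$ be the density, relative to $\sP_+^{\otimes n}$, of a product probability measure under which $Y_j\sim\sP_-$ for all $j\in B_i$. Put $\bar L=\frac1m\sum_iL_i$. Then the probability of perfect classification is at most $\frac12+\frac12\E_+|\bar L-1|$.
\end{lemma}
\begin{proof}
Let $\mathcal S$ be the event of perfect classification. For each $i$,
\[
\E_+[L_i1_{\mathcal S}]\le\E_+[L_i1_{\{T_i=1\}}]=\Pr\nolimits_-[T_i=1]\le1-\Pr\nolimits_-[\mathcal S].
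\]
Average over $i$, and use $\Pr_+[\mathcal S]\le\E_+[\bar L1_{\mathcal S}]+\E_+|\bar L-1|$.
\end{proof}

Write $\Lambda_j=\Lambda(Y_j)$. It remains to choose the $L_i$ so that $\bar L$ has vanishing variance.

\paragraph{Case 1: $\Delta^k\le\sqrt n$.}
Take $m=n$ and $L_i=\prod_{j\in B_i}\Lambda_j$. On $\cD$ we have $\sum_{i,i'}|B_i\cap B_{i'}|=\sum_j|B_j|^2\le nV^2$. By convexity of the exponential, the variance of $\bar L$ is
\[
\frac1{n^2}\sum_{i,i'}\big((1+\chi^2)^{|B_i\cap B_{i'}|}-1\big)
\le\frac1{n^2}\sum_{i,i'}\frac{|B_i\cap B_{i'}|}V\big(e^{V\kappa^4}-1\big)\le\frac Vn\,n^{10^kc}.
\]
This tends to zero if $c\le10^{-k}/4$.

\paragraph{Case 2: $\sqrt n<\Delta^k\le Kn$.}
First condition every feature on $|x|,|y|\le\log n$, in the coordinates of Lemma~\ref{feature}. This changes probabilities by $o(1)$. The event has equal probability under $\sP_+$ and $\sP_-$, so $\Lambda$ is unchanged. For the conditioned laws, $\chi^2\le\kappa^4$ and $\Lambda\le\cosh(\kappa\log n)=1+o(1)$.

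Let $m=\lfloor\Delta^{1/4}\rfloor$, and let $U_i$ be the ball of radius $k-1$ around $i$. Let $\mathcal O$ be the set of nodes in at least two of $U_1,\dots,U_m$. Reveal $\tilde s$. Next reveal, by breadth-first search, all pairs with an endpoint within distance $k-2$ of $[m]$. This determines $\mathcal O$, and we then reveal all pairs with an endpoint in $\mathcal O$. Call this information $\cF$. It determines
\[
\cK=\bigcup_{i\le m}U_i\ \cup\bigcup_{u\in\mathcal O}N_u.
\]
On $\cD$ we have $\sum_{i,i'\in[n]}|U_i\cap U_{i'}|\le n(10\Delta)^{2k-2}$. Exchangeability of the nodes gives
\[
\E[|\cK|1_\cD]\le m(10\Delta)^{k-1}+\frac{m^2(10\Delta)^{2k-1}}{n-1}=O(\Delta^{k-1/2}).
\]
So with probability $1-o(1)$ we have $|\cK|\le\Delta^{k-1/4}$ and $|U_i|\le(10\Delta)^{k-1}$ for $i\le m$. Fix such an outcome of $\cF$, and note that $\chi^2|\cK|=o(1)$.

For $i\le m$ and $j\notin\cK$, let $I_{ij}$ indicate that $j\in B_i$. This happens exactly when $j$ has a neighbour outside $\mathcal O$ at distance $k-1$ from $i$. The pairs involved are unrevealed, and they are disjoint for different $(i,j)$. Hence the $I_{ij}$ are independent given $\cF$. Their means $r_{ij}$ satisfy
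\[
\frac{r_{ij}}{1-r_{ij}}\le(1-\max\{p,q\})^{-|U_i|}-1\le e^{2K\Delta|U_i|/n}-1\le\frac{C\Delta^k}n.
\]
Define
\[
w_{ij}=\frac{I_{ij}-r_{ij}}{1-r_{ij}},\qquad L_i=\prod_{j\in\cK}\Lambda_j\prod_{j\notin\cK}\big(1+w_{ij}(\Lambda_j-1)\big).
\]
If $I_{ij}=1$, the factor for $j$ is $\Lambda_j$. If $I_{ij}=0$, it has mean one, and it is nonnegative because $-C\le w_{ij}\le0$ and $\Lambda_j\le1+o(1)$. So Lemma~\ref{plant} applies. Moreover,
\[
\E_+[L_iL_{i'}\mid\cF]=(1+\chi^2)^{|\cK|}\prod_{j\notin\cK}\big(1+\chi^2\,\E[w_{ij}w_{i'j}\mid\cF]\big).
\]
For $i\ne i'$ this is $1+o(1)$. For $i=i'$ we have $\E[w_{ij}^2\mid\cF]=r_{ij}/(1-r_{ij})$, so it is at most $2e^{C\kappa^4\Delta^k}\le2n^{Cc}$. Since $m\ge\frac12n^{1/(8k)}$, a small enough $c$ gives $\E_+[(\bar L-1)^2\mid\cF]=o(1)$. Averaging Lemma~\ref{plant} over the unrevealed pairs finishes the proof.\qed

\subsection{Entrywise bounds for repeated convolutions}
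In this section Assumption~\ref{graph} holds, the labels are fixed and satisfy \eqref{balance}, and $\eta=1/\log(1/\delta)=o(1)$.

Let $A^{(i)}$ be $A$ with row and column $i$ replaced by those of $\bar A$. It is independent of row $i$ of $E$. For $B\in\mathcal B=\{A,A^{(1)},\dots,A^{(n)}\}$, put $\dv_B=B\one$, $D_B=\mathrm{diag}(\dv_B)$ and $P_B=D_B^{-1}B$. On $\cG$ we have $\|B-\bar A\|\le\|E\|$, and the entries of $\dv_B$ lie in $[c\Delta,C\Delta]$. Indeed, passing to $A^{(i)}$ makes degree $i$ equal to $\Delta(1+o(1))$ and changes the others by at most one.

The matrix $P$ is self-adjoint for $\inner{x,y}_\pi=\sum_j\pi_jx_jy_j$, and $\|x\|_\pi\asymp\|x\|/\sqrt n$ on $\cG$. The same holds for each $P_B$ with its own degree weights.

\begin{lemma}[Spectrum]\label{spectrum}
On $\cG$, every $B\in\mathcal B$ satisfies
\[
\|\dv_B-\Delta\one\|\le C\delta\Gamma\Delta\sqrt n,\qquad\|P_Bs-gs\|\le C\delta\Gamma\sqrt n.
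\]
The eigenvalues of $P_B$ are $1$, an eigenvalue $g+O(\delta\Gamma)$, and $n-2$ eigenvalues of modulus at most $C/\sqrt\Delta$. In particular, $\|(z-P_B)^{-1}\|\le C/\Gamma$ for all complex $z$ with $|z|=\Gamma/2$.
\end{lemma}
\begin{proof}
The two bounds follow from $\|B-\bar A\|\le C\delta^2\Gamma\Delta$, from \eqref{balance}, and from
\[
\dv_B-\Delta\one=\Delta g\bar ss+(B-\bar A)\one,\qquad
D_B(P_Bs-gs)=\Delta\bar s\one+(B-\bar A)s-g(D_B-\Delta I)s.
\]
The matrix $P_B$ is similar to $D_B^{-1/2}BD_B^{-1/2}$, which is within $C/\sqrt\Delta$ of a symmetric matrix of rank at most two. By Weyl's inequality, at most two eigenvalues exceed $C/\sqrt\Delta=o(\Gamma)$ in modulus. One of them is $1$, with eigenvector $\one$.

Let $s^\circ$ be the projection of $s$ orthogonal to $\one$ in the weighted inner product. By the first bound and \eqref{balance}, $s^\circ$ has weighted norm $1-o(1)$. The vector $(P_B-g)s^\circ$ is the projection of $P_Bs-gs$, so its weighted norm is $O(\delta\Gamma)$. Hence $P_B$ has an eigenvalue $g+O(\delta\Gamma)$ on the complement of $\one$. The resolvent bound follows from self-adjointness.
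\end{proof}

The next inequality measures the effect of one node. Fix $i$, and mark objects built from $A^{(i)}$ with a prime. On $\cG$, for all $y\in\mathbb C^n$,
\begin{equation}\label{onenode}
\|(P-P')y\|\le C\Big(\delta^2\Gamma\|y\|_\infty+\frac{|(Ey)_i|}\Delta+\frac{\Gamma\|y\|}{\sqrt n}\Big).
\end{equation}
To see this, write $D(P-P')=(A-A')-(D-D')P'$. For $j\ne i$, entry $j$ of $D(P-P')y$ is $E_{ij}(y_i-(P'y)_j)$. These entries have total norm at most $2\|E\|\|y\|_\infty$. Entry $i$ is $(Ey)_i-(E\one)_i(P'y)_i$, and $|(P'y)_i|\le C\|y\|/\sqrt n$ because row $i$ of $P'$ has entries $O(1/n)$.

Call a deterministic map $B\mapsto r_B\in\R^n$ \emph{admissible} if, on $\cG$,
\[
\max_{B\in\mathcal B}\|r_B\|\le C\delta\Gamma\sqrt n,\qquad\|r_A\|_\infty\le C\Gamma,\qquad\max_i\|r_A-r_{A^{(i)}}\|\le C\Gamma.
\]
The map $r_B=P_Bs-gs$ is admissible. The three conditions follow from Lemma~\ref{spectrum}, from $\|As\|_\infty\le C\Gamma\Delta$, and from \eqref{onenode} with $y=s$.

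\begin{lemma}[Resolvent]\label{resolvent}
Let $r=r_A$ for an admissible map. On $\cG$, outside an event of probability $O(n^{-\eps})$,
\[
\sup_{|z|=\Gamma/2}\big\|(z-P)^{-1}r-r/z\big\|_\infty\le C\eta.
\]
\end{lemma}
\begin{proof}
Put $v=v(z)=(z-P)^{-1}r$, so that $\|v\|\le C\delta\sqrt n$. If $z,\tilde z$ lie on the circle and $|z-\tilde z|\le4\Gamma/n$, the resolvent identity gives $\|v(z)-v(\tilde z)\|\le C/\sqrt n$. Also $\|r/z-r/\tilde z\|_\infty\le C/n$. So it suffices to treat $n$ equally spaced points. Fix one of them and a node $i$, and put $v'=(z-P')^{-1}r'$. On $\cG$ this vector exists and $\|v'\|\le C\delta\sqrt n$.

\emph{Step 1: one independent row.} Let $x\in\R^n$ be fixed, with $\|x\|_\infty\le1$ and $\|x\|\le C\delta\sqrt n$. Take $t=\Gamma/\eta$, so that $e^t\le1/\delta$. Then
\[
\log\E\exp\Big(t\sum_{j\ne i}E_{ij}x_j\Big)\le\sum_j\bar A_{ij}(e^{tx_j}-1-tx_j)\le\frac\Delta nt^2e^t\|x\|^2\le\frac{C\lambda\delta}{\eta^2}\le\lambda.
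\]
The diagonal term is at most $1\le\eta\Gamma\Delta$, and $t\eta\Gamma\Delta=\lambda$. Hence $|(Ex)_i|\le6\eta\Gamma\Delta$ except with probability $2e^{-4\lambda}\le2n^{-4-\eps}$. Apply this conditionally on $A^{(i)}$ to the real and imaginary parts of $v'/(1+\|v'\|_\infty)$, whenever $v'$ exists and $\|v'\|\le C\delta\sqrt n$. After a union bound over the $n^2$ pairs $(i,z)$, we may assume that
\begin{equation}\label{row}
|(Ev')_i|\le C\eta\Gamma\Delta(1+\|v'\|_\infty).
\end{equation}

\emph{Step 2: comparing $v$ and $v'$.} We have $(z-P)(v-v')=r-r'+(P-P')v'$. Lemma~\ref{spectrum}, \eqref{onenode} and \eqref{row} give $\|v-v'\|\le C(1+\eta\|v'\|_\infty)$. Since $\|v'\|_\infty\le\|v\|_\infty+\|v-v'\|$ and $\eta=o(1)$, it follows that
\[
\|v-v'\|+\|v'\|_\infty\le C(1+\|v\|_\infty).
\]
Therefore
\[
|(Ev)_i|\le|(Ev')_i|+\|E\|\|v-v'\|\le C\eta\Gamma\Delta(1+\|v\|_\infty).
\]

\emph{Step 3: the mean part.} From $\dv^\top P=\dv^\top$ we get $|\dv^\top v|=|\dv^\top r|/|z-1|\le C\delta\Gamma\Delta n$. By Lemma~\ref{spectrum}, $|(\dv-\Delta\one)^\top v|$ obeys the same bound. Thus $|\one^\top v|\le C\delta\Gamma n$. Together with $|s^\top v|\le C\delta n$, this gives $\|\bar Av\|_\infty\le C\delta\Gamma\Delta$.

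Steps 2 and 3 show that $\|Pv\|_\infty\le C\eta\Gamma(1+\|v\|_\infty)$. Now $v=r/z+Pv/z$ and $\|r/z\|_\infty\le C$. This first gives $\|v\|_\infty\le C$, and then the claim.
\end{proof}

Let $\vartheta=g+O(\delta\Gamma)$ be the eigenvalue of $P$ from Lemma~\ref{spectrum}, so that $|\vartheta|\ge\Gamma_*\ge\Gamma/2$. Let $u$ be an eigenvector for it with $\|u\|_\pi=1$, $\inner{u,\one}_\pi=0$ and $\inner{u,s}_\pi\ge0$. Let $\Pi$ be the $\pi$-orthogonal projection onto the complement of $\one$ and $u$.

\begin{proposition}\label{entrywise}
With probability $1-O(n^{-\eps/2})$, the event $\cG$ holds, $\inner{s,u}_\pi=1+O(\eta)$, and
\[
c\le s_iu_i\le C\quad\text{for all }i,\qquad\|P^k\Pi s\|_\infty\le C\eta(\Gamma/2)^k\quad\text{for all }k\ge1.
\]
\end{proposition}
\begin{proof}
Take $r=Ps-gs$ and $v(z)=(z-P)^{-1}r$. From $(z-P)s=(z-g)s-r$ we get $(z-P)^{-1}s=(s+v(z))/(z-g)$. The circle $|z|=\Gamma/2$ encloses all eigenvalues except $1$ and $\vartheta$. So for $k\ge0$,
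\[
P^k\Pi s=\frac1{2\pi\mathrm i}\oint_{|z|=\Gamma/2}z^k\,\frac{s+v(z)}{z-g}\,dz.
\]
By Lemma~\ref{resolvent}, replacing $v(z)$ by $r/z$ changes each entry by at most $C\eta(\Gamma/2)^k$. As $g$ lies outside the circle, the resulting expression is $0$ for $k\ge1$ and $-r/g$ for $k=0$. This proves the last claim. It also shows that, entrywise,
\[
\inner{s,u}_\pi u=s-\inner{s,\one}_\pi\one-\Pi s=s+r/g+O(\eta)=Ps/g+O(\eta),
\]
where we used $\inner{s,\one}_\pi=O(\delta)$. Since $\|r/g\|_\pi=O(\delta)$, taking norms gives $\inner{s,u}_\pi=1+O(\eta)$. Finally, $c\le s_i(Ps)_i/g\le C$ on $\cG$.
\end{proof}

\subsection{Proof of Theorem 2}
Condition on labels and a graph for which \eqref{balance} and Proposition~\ref{entrywise} hold. Write $h(X)=\sigma(\rho s+w)$. The function $h$ is $\sqrt2$-Lipschitz, and it has the same mean on the two components of each class. So the $w_j$ are independent and centered, with $\E e^{tw_j}\le e^{t^2}$. For fixed $x\in\R^n$ this gives
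\begin{equation}\label{subg}
\Pr[|x^\top w|>t]\le2\exp\big(-t^2/(4\|x\|^2)\big).
\end{equation}
For the centered network, \eqref{output} and the spectral decomposition of $P$ give
\begin{equation}\label{expand}
\frac f{R\sigma\rho|\vartheta|^k}=\inner{s,u}_\pi u+\frac{P^k\Pi s}{\vartheta^k}+\frac{\inner{w,u}_\pi}\rho u+\frac{P^k\Pi w}{\rho\vartheta^k}.
\end{equation}
By Proposition~\ref{entrywise}, entry $i$ of the first term has sign $s_i$ and modulus at least $5c_0$, for a constant $c_0>0$. We bound the entries of each other term by $c_0$.

The second term is $O(\eta)$. For the third, $\sum_j\pi_j^2u_j^2\le C/n$, so by \eqref{subg} the bound fails with probability at most $2e^{-cn\rho^2}$. For the fourth, each row of $P^k\Pi$ has norm at most $\|P^k\Pi\|\le C(C/\sqrt\Delta)^k$. By \eqref{subg} and a union bound, with probability $1-O(n^{-\eps})$,
\[
\frac{\|P^k\Pi w\|_\infty}{\rho|\vartheta|^k}\le\Big(\frac{C_1}{\sqrt\lambda}\Big)^k\frac{\sqrt{\log n}}\rho,
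\]
where $C_1$ depends only on $\eps$. This is at most $c_0$ if the constant in \eqref{snr} is large enough.

For the plain network, \eqref{expand} has the additional term $\vartheta^{-k}(\pi^\top s+\pi^\top w/\rho)\one$. By \eqref{subg}, $|\pi^\top w|\le c_0\rho\Gamma_*^k/2$ except with probability $2\exp(-cn\rho^2\Gamma_*^{2k})$. On $\cG$ we have $|\pi^\top s|\le C|\one^\top As|/(n\Delta)$, and
\[
\one^\top As=n\bar s\big(\Delta(1+g)+1-p\big)+\sum_{i<j}E_{ij}(s_i+s_j).
\]
Unconditionally, Hoeffding's inequality for $\bar s$ and Bernstein's inequality for the sum give $\Pr[|\one^\top As|>tn\Delta]\le4e^{-cnt^2}$ for $0<t\le1$. Take $t$ to be a small multiple of $\Gamma_*^k$. The additional term is then at most $c_0$, outside an event of probability $O(e^{-cN})$.

In both cases $s_if_i\ge c_0R\sigma\rho\Gamma_*^k$ for all $i$, with the stated probability. The loss bound follows from $\log(1+x)\le x$.\qed

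\begin{proof}[Proof of Corollary~\ref{cor:linear}]
Our bounds on the graph used only \eqref{balance} about the labels, and only that the diagonal of $A$ is deterministic with entries in $\{0,1\}$. We again have $X\hat\mu=\sigma(\rho s+w)$ with \eqref{subg}. Put $e_B=(\sqrt\Delta D_B^{-1/2}-I)s$, $e=e_A$ and $\tilde w=\sqrt\Delta D^{-1/2}w$. Then
\[
\sigma^{-1}\sqrt\Delta D^{-1/2}\hat A^kX\hat\mu=(P-\one\pi^\top)^k(\rho s+\tilde w+\rho e).
\]
On $\cG$, the vector $\tilde w$ satisfies \eqref{subg} with another constant, so the proof for the centered network covers $\rho s+\tilde w$.

The map $e_B$ is admissible. Indeed, $t\mapsto t^{-1/2}$ is Lipschitz on $[c,C]$, and we have Lemma~\ref{spectrum}, $\|\dv-\Delta\one\|_\infty\le C\Gamma\Delta$ and $\|\dv-\dv_{A^{(i)}}\|\le\|E\|+|(E\one)_i|\le C\Gamma\Delta$. Lemma~\ref{resolvent} and Cauchy's formula give $\|P^k\Pi e\|_\infty\le C\eta(\Gamma/2)^k$ for $k\ge1$. Also $\inner{e,u}_\pi=O(\delta)$. So $e$ adds only $o(1)$ to each entry of \eqref{expand}.
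\end{proof}

\subsection{Classification on a Poisson tree}
From now on the hypotheses of Theorem~\ref{thm:sharp} hold, so $V=n^{o(1)}$. Consider a random tree whose root has a uniform label $s_o$. Each node has $\mathrm{Poisson}(\Delta)$ children, and each child keeps its parent's label with probability $(1+g)/2$. Features are drawn given the labels as before. We observe the first $t$ generations below the root, together with the root, with features but without labels. Let $\sM_t$ be the law of this observation, and $m_t$ the posterior mean of $s_o$. Reflecting all features shows that $m_t$ has a symmetric law. Define
\[
\cI_{t+1}=\Delta\,\E\Big[1-\sqrt{1-\Gamma^2m_t^2}\Big],\qquad\beta_t=-\log\E\sqrt{1-m_t^2},\qquad x_t=\E m_t^2.
\]

Given $s_o$, the observation has law $(1+s_om_t)\sM_t$. So the depth-$t$ subtrees of the children of the root form a Poisson process of intensity $\Delta(1+s_ogm_t)\sM_t$, independent of the root's feature. The likelihood ratio of these two processes gives
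\begin{equation}\label{bp}
\artanh m_{t+1}=\artanh m_0+\sum_{\text{children }j}\artanh(gm_{t,j}).
\end{equation}
The number $e^{-\beta_t}$ is the affinity $\int\sqrt{d\mathsf Q_+d\mathsf Q_-}$ of the two conditional laws $\mathsf Q_\pm$ of the observation. Poisson processes with intensities $a_\pm$ have affinity $\exp(-\frac12\int(\sqrt{a_+}-\sqrt{a_-})^2)$. Hence
\begin{equation}\label{affinity}
\beta_{t+1}=\beta_0+\cI_{t+1}.
\end{equation}

\begin{lemma}\label{formula}
We have $\cI_k\sim\cE_k$. Moreover, $\cE_k\sim\lambda\tau/2$ if $\tau\to0$, and $\cE_k=\Omega(\lambda)$ if $\tau=\Omega(1)$.
\end{lemma}
\begin{proof}
Put $\tau_t=\kappa^4\lambda^t/16$, so that $\tau=\tau_{k-1}$. Lemma~\ref{feature} gives $x_0\sim2\beta_0\sim\tau_0$. By convexity, $1-\sqrt{1-\Gamma^2y}\le\Gamma^2(1-\sqrt{1-y})$ on $[0,1]$. Thus \eqref{affinity} gives $\beta_{t+1}\le\beta_0+\lambda\beta_t$, and
\begin{equation}\label{above}
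\frac{x_t}2+\frac{\E m_t^4}8\le\E\Big[1-\sqrt{1-m_t^2}\Big]\le\beta_t\le\frac{\beta_0\lambda^t}{1-1/\lambda}.
\end{equation}
Given $s_o$, the sum $S=\sum_jm_{t,j}$ over the children has mean $s_og\Delta x_t$ and variance $\Delta x_t$. Since $(\E s_oS)^2=(\E m_{t+1}S)^2\le x_{t+1}\E S^2$, we get $1/x_{t+1}\le1+1/(\lambda x_t)$. Therefore
\begin{equation}\label{below}
\frac1{x_t}\le\frac1{1-1/\lambda}+\frac1{\lambda^tx_0}.
\end{equation}
For any $t=t(n)$ with $\tau_t\to0$, these two bounds give $x_t\sim\tau_t$ and $\E m_t^4=o(\tau_t)$.

Let $G_\Gamma(y)=y^2/(1+\sqrt{1-\Gamma^2y^2})$. Then $\cI_k=\lambda\E G_\Gamma(m_{k-1})$ and $\cE_k=\lambda\E G_\Gamma(\tanh(\tau+\sqrt\tau Z))$. The function $G$ is jointly continuous on $[0,1]\times[-1,1]$, and $y^2/2\le G_\Gamma(y)\le(y^2+y^4)/2$. This proves the two claims about $\cE_k$. To compare $\cI_k$ with $\cE_k$, pass to a subsequence along which $\Gamma$ converges and $\tau\to\tau_\infty\in[0,\infty]$.

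If $\tau_\infty=0$, both are asymptotic to $\lambda\tau/2$. If $\tau_\infty=\infty$, then $x_{k-1}\to1$ by \eqref{below}, and both are asymptotic to $\lambda G_\Gamma(1)$.

Otherwise $k\ge2$ for large $n$, and $\tau_{k-2}\to0$. Given $s_o=1$, the compound Poisson sum $\sum_jgm_{k-2,j}$ has mean and variance $\lambda x_{k-2}\to\tau_\infty$. Also
\[
\E\sum_j|gm_{k-2,j}|^3\le\lambda\big(x_{k-2}\,\E m_{k-2}^4\big)^{1/2}\to0.
\]
Expanding its characteristic function shows that the sum converges in law to $\mathcal N(\tau_\infty,\tau_\infty)$. The same bound, with $m_0\to0$, shows that it differs from the right side of \eqref{bp} by $o(1)$ in probability. So $m_{k-1}^2$ converges in law to $\tanh^2(\tau_\infty+\sqrt{\tau_\infty}Z)$, and $\cI_k\sim\cE_k$.
\end{proof}

Since $\lambda\tau/2=(\gamma/\gamma_k)^4\log n$, Lemma~\ref{formula} shows that the last assertion of Theorem~\ref{thm:sharp} follows from its two parts.

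\begin{lemma}\label{bayes}
Every estimator of $s_o$ from the depth-$k$ observation errs with probability at least $\exp(-\cI_k-O(1+\sqrt{\cI_k}))$.
\end{lemma}
\begin{proof}
Let $\cL=\log(d\mathsf Q_+/d\mathsf Q_-)$, and let $\tilde\E$ refer to the probability measure $e^{\beta_k}\sqrt{d\mathsf Q_+d\mathsf Q_-}$. By Jensen's inequality, the least error probability is
\[
\frac12\int\min\{d\mathsf Q_+,d\mathsf Q_-\}=\frac12e^{-\beta_k}\,\tilde\E e^{-|\cL|/2}\ge\frac12\exp\Big(-\beta_k-\frac12\sqrt{\tilde\E\cL^2}\Big).
\]
Under this measure, the root's feature is independent of the subtrees, which form a Poisson process of intensity $\Delta(1-\Gamma^2m_{k-1}^2)^{1/2}\sM_{k-1}$. By symmetry, both contributions to $\cL$ in \eqref{bp} are centered. The inequality $\sqrt{ab}\log^2(a/b)\le4(\sqrt a-\sqrt b)^2$ bounds their variances by $8(e^{\beta_0}-1)$ and $8\cI_k$. Now use \eqref{affinity} and $\beta_0=o(1)$.
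\end{proof}

Since we deal with rare events, we need the usual comparison between views and trees with a multiplicative error.

\begin{lemma}\label{tree}
Let $r\in\{1,2\}$ and $t\le k$. Fix $r$ rooted trees with $\pm1$ labels, each of depth at most $t$ and with at most $V$ nodes. Consider the event that the depth-$t$ views of nodes $1,\dots,r$ are disjoint and isomorphic to these labelled trees. Its probability is $1+O(V^2\Delta^2/n)$ times the corresponding probability for $r$ independent Poisson trees.
\end{lemma}
\begin{proof}
Let the forest have $v$ nodes, of which $v_0$ have depth less than $t$. Let $a$ be its number of automorphisms that preserve roots and labels, and let $p_e\in\{p,q\}$ be the probability of an edge $e$. The Poisson probability is $2^{-r}a^{-1}e^{-v_0\Delta}\prod_e(np_e/2)$.

In the graph there are $a^{-1}n^{v-r}(1+O(V^2/n))$ placements. Each has the required labels and edges with probability $2^{-v}\prod_ep_e$. The required non-edges among its nodes have probability $1-O(V^2\Delta/n)$. Each of the other $n-v$ nodes, independently, avoids the $v_0$ inner nodes with probability $1-v_0\Delta/n+O(V^2\Delta^2/n^2)$. Multiplying proves the lemma.
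\end{proof}

Features have the same law given the labels in both models, so the comparison extends to events that involve them. A Poisson tree of depth $k$ has more than $V$ nodes only if one of its first $V$ nodes has more than $9\Delta$ children. This has probability at most $n^{-9}$.

\subsection{Proof of Theorem 3 part one}
Fix a $k$-local classifier. Let $\zeta$ be the probability that the depth-$k$ Poisson tree has at most $V$ nodes and that the classifier errs at its root. By Lemmas~\ref{formula} and~\ref{bayes}, $\zeta\ge n^{-1+\eps/2}$.

Let $F$ count the misclassified nodes whose views are trees with at most $V$ nodes. Lemma~\ref{tree} gives $\E F\sim n\zeta$. Since $\Pr[\cD^c]\le n^{-9}$, also $\E[F1_\cD]\sim n\zeta$. On $\cD$, each view meets at most $V^2$ views. Applying Lemma~\ref{tree} to the pairs with disjoint views gives
\[
\E[F^21_\cD]\le(1+o(1))n^2\zeta^2+V^2\E F=(1+o(1))n^2\zeta^2.
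\]
By Cauchy--Schwarz, $\Pr[F>0]\ge\E[F1_\cD]^2/\E[F^21_\cD]\to1$.\qed

\subsection{Proof of Theorem 3 part two}
We first give a rule that is correct with a margin, and then implement it by a network. Let $M=\sqrt{\log n}$. For a depth-$(k-1)$ view that is a tree, let $\Psi$ be $\artanh(gm_{k-1})$ clipped to $[-M,M]$. For other views let $\Psi=0$. Let $\psi_j$ be the value of $\Psi$ at node $j$, and $\psi_j^{(i)}$ its value at $j$ after node $i$ is deleted. Put
\[
S_i=\sum_{j\ne i}a_{ij}\psi_j^{(i)}.
\]

\begin{lemma}\label{margin}
With probability $1-o(1)$, we have $s_iS_i>10M$ for all $i$.
\end{lemma}
\begin{proof}
For $y\in\{\pm1\}$ and $i\in[n]$, define
\[
H_y=\frac\Delta n\sum_j(1+gys_j)(1-e^{-y\psi_j}),\qquad H^{(i)}=\sum_{j\ne i}\bar A_{ij}\big(1-e^{-s_i\psi_j^{(i)}}\big).
\]
By Lemma~\ref{tree}, the law of any two pairs $(s_j,\psi_j)$ is within $n^{-1+o(1)}$ in total variation of that of two independent copies of $(s_o,\Psi)$. Since $\Delta e^M=n^{o(1)}$, the variance of $H_y$ is $o(1)$. Up to $o(1)$, its mean is
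\[
\Delta\,\E[(1+ygm_{k-1})(1-e^{-y\Psi})]=\Delta\,\E[1-\cosh\Psi+gm_{k-1}\sinh\Psi]\ge(1-1/\cosh M)\,\cI_k.
\]
Here we used the symmetry of $m_{k-1}$ and Fact~\ref{cosh}. On $\cD$, deleting a node changes at most $V$ of the values $\psi_j$. So $H^{(i)}=H_{s_i}+o(1)$ uniformly in $i$. By Chebyshev's inequality and Lemma~\ref{formula}, with probability $1-o(1)$ we have $H^{(i)}\ge(1+\eps/2)\log n$ for all $i$.

Condition on the labels, the features and the edges not incident to $i$. These determine $H^{(i)}$ and all the $\psi_j^{(i)}$. The conditional mean of $e^{-s_iS_i}$ is at most $e^{-H^{(i)}}$. Hence
\[
\Pr\big[s_iS_i\le10M,\ H^{(i)}\ge(1+\eps/2)\log n\big]\le e^{10M}n^{-1-\eps/2}=o(1/n).
\]
A union bound finishes the proof.
\end{proof}

The architecture has no skip connections, so a node must recover its own identity from averages. The next lemma shows that it can. Together with Lemma~\ref{margin}, it proves part two.

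\begin{lemma}
There is a network with $k$ convolutions, with weights and biases independent of the sample, such that $\max_i|f_i-S_i|\le10M$ with probability $1-o(1)$.
\end{lemma}
\begin{proof}
\emph{Step 1: identifiers.} Divide a large cube in $\R^d$ into finitely many small cubic cells. Choose them so that, with probability $1-o(1)$, all features lie in the cube and in distinct cells. There are finitely many tree shapes with at most $n$ nodes, and on each of them $\Psi$ is continuous in the features. So we may also require that rounding features to cell centers changes $\Psi$ by at most $1/n$. ReLU layers without convolutions can compute the indicators of the cells exactly, outside a set of probability $n^{-2}$. From now on we identify each node with its cell.

\emph{Step 2: what convolutions compute.} Let $\Sigma_i^0$ be the cell of $i$, and let $\Sigma_i^{t+1}=\{\Sigma_j^t:j\in N_i\}$. Each $\Sigma_i^t$ ranges over a fixed finite set. Suppose that a layer outputs the one-hot code of $\Sigma_i^t$ at each node $i$. One convolution then gives a nonnegative vector with support $\Sigma_i^{t+1}$. This vector has finitely many possible values, and ReLU layers can represent any function on a finite set. So they can produce the one-hot code of $\Sigma_i^{t+1}$. By induction, a network with $k$ convolutions can output any function of $\Sigma_i^k$.

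If $k=1$, output the sum of $\Psi$ over the cell centers in $\Sigma_i^1=N_i$. This is within $M+1$ of $S_i$. Assume now that $k\ge2$.

\emph{Step 3: few cycles.} With probability $1-o(1)$, every ball of radius $k$ contains at most one cycle, ignoring self-loops. This is the tangle-free property used in \cite{BLM}. Indeed, a ball with two cycles contains a path on $v=O(k)$ nodes with two additional edges among them. The expected number of such subgraphs is at most $\sum_{v=O(k)}n^vv^4(2\Delta/n)^{v+1}=n^{-1+o(1)}$. Also, $\cE_k\ge(1+\eps)\log n$ implies Assumption~\ref{graph}. So by Proposition~\ref{good}, all degrees are at least $10$ with probability $1-o(1)$. We work on these events.

\emph{Step 4: decoding.} Consider $\Sigma_v^2=\{N_u:u\in N_v\}$. For distinct $u,u'\in N_v\setminus\{v\}$, we have $N_u\cap N_{u'}=\{v\}$ unless the edges $vu$ and $vu'$ lie on a common cycle of length three or four. At most one pair is exceptional. Hence $v$ is the only point common to all members of $\Sigma_v^2$, and $N_v$ is the only member that meets every member in at least two points. Further, a member that meets $N_v$ in exactly $\{u,v\}$ must be $N_u$. This identifies $N_u$ for every neighbour $u$ such that $uv$ lies in no triangle.

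In particular, a fixed rule recovers $\Sigma_v^1$ from $\Sigma_v^2$. Applying it to members, and inducting, recovers $\Sigma_v^t$ from $\Sigma_v^{t+1}$ for all $t\ge1$. Thus $\Sigma_i^k$ determines $i$ and $N_i$. Taking members $k-2$ times, it also determines $\Sigma_v^2$ for every $v$ within distance $k-2$ of $i$. So it determines $N_u$ for every $u$ within distance $k-1$ of $i$, except for at most three nodes on a triangle.

To compute $\psi_j^{(i)}$ up to rounding, we need $N_u$ only for the nodes $u$ within distance $k-2$ of $j$ in the graph without $i$. A given $u$ is needed for at most two neighbours $j$ of $i$, since three would create two cycles in $B_i$. So at most six terms of $S_i$ are unavailable. Let the network output the sum of the others, computed from the cell centers. Then $|f_i-S_i|\le6M+1\le10M$.
\end{proof}

\end{document}
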